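\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ld}{\operatorname{load}}
\newcommand{\Desc}{\operatorname{Desc}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\bp}{\mathbf{p}}

\begin{document}

\title{Randomized Online Multi-Resource Scheduling of Parallel Jobs\\ on a Known Precedence Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
List scheduling executes a workflow of monotonic jobs on $d$ types of resources within a factor $O(d)$ of the optimal makespan. Perotin, Sun and Raghavan proved that deterministic priorities that ignore the precedence graph cannot beat the factor $d$, and asked whether looking at the graph helps. We show that it does, even if the graph is all that is known in advance. In our model, the resource allocation and execution time of a job are fixed by an oblivious adversary and revealed only when the job becomes ready. For any graph on $n$ jobs, we give a randomized polynomial-time algorithm whose expected makespan is within a factor $\log^{O(1)}(nd)$ of the offline optimum for these allocations. This holds if every job uses a single resource type, or if the jobs are monotonic and every type has at least $\log_2(2nd)$ units. For monotonic jobs and smallest capacity $P$, the ratio is $d^{1/P}\log^{O(1)}(nd)$. With preemption, execution times need not be revealed at all. Randomization is essential: no deterministic algorithm beats $(1-\epsilon)d$, even on known disjoint chains of polynomial size. When all job data are available offline, bounds of the same form hold for moldable jobs against the best allocation.
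\end{abstract}

\section{Introduction}

A scientific workflow is usually described by a Directed Acyclic Graph (DAG) whose nodes are jobs and whose edges are dependencies. The jobs compete for cores, accelerators, memory and I/O devices. If each separately managed device or pool counts as a resource type, the number $d$ of types can be very large. The published guarantees that we know for general DAGs degrade linearly with $d$. In particular, Perotin, Sun and Raghavan~\cite{PSR} obtained a ratio of $d+O(d^{2/3})$ for moldable jobs on sufficiently large capacities. Such a ratio is what one gets by keeping one resource type busy at a time.

The same authors proved that the factor $d$ is unavoidable for deterministic list scheduling with \emph{local} priorities, which ignore the precedence graph. They left open whether \emph{global} priorities, which take the graph into account, can do better. At its core, this is a question about the information a scheduler needs in order to keep many resource types busy together.

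In this paper, we give the scheduler the graph and nothing else. It learns which resources a job needs, and for how long, only when the job becomes ready. This is natural for workflows whose structure is declared in advance but whose costs depend on the data. The graph may seem to be of little use, since most of its nodes could turn out to be negligible jobs that hide the real workflow. We show that it suffices, provided that the scheduler is randomized.

Let $n$ be the number of jobs, let $P^{\min}$ be the smallest capacity, and let $\Gamma=\log_2(2nd)$. We prove the following results.
\begin{itemize}
\item For arbitrary DAGs, given allocations and an oblivious adversary, a randomized online algorithm has competitive ratio $O(\Gamma^{10})$ if each job uses one resource type. For monotonic jobs that use any number of types, the ratio is $O((d\Gamma^5)^{1/P^{\min}}\Gamma^{11})$, which is $O(\Gamma^{11})$ when $P^{\min}\ge\Gamma$. With preemption, the algorithm needs no execution times and can be run as a list scheduler with dynamic priorities (Theorem~\ref{thm.main}).
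\item If the jobs are moldable and known offline, the same bounds hold against the best allocation, up to a further factor $O(\Gamma^3)$ (Theorem~\ref{thm.moldable}).
\item Even with the graph, deterministic online algorithms lose a factor $(1-\epsilon)d$ on instances of polynomial size. On unit capacities, randomized ones lose $\Omega(\min(d,\log n/\log\log n))$. For given allocations, non-preemptive list schedules lose $(1-\epsilon)d$ under any priorities (Theorems~\ref{thm.det}--\ref{thm.greedy}).
\end{itemize}
Without the graph, randomized algorithms are known to lose $\Omega(d)$~\cite{DS}. Thus neither the graph nor randomization removes the linear factor alone, but together they do. Our exponents are large and have not been optimized. The bounds improve on $d$ only when $d$ exceeds a power of $\log n$, and Theorem~\ref{thm.rand} shows that some such condition is necessary.

The algorithm groups the jobs into nested clusters of bounded load and delays each cluster by a random amount. The main difficulty is that good clusters depend on jobs that have not yet been revealed. The algorithm must therefore correct its clusters as it runs, and these corrections depend on the delays. Through this feedback, even a fixed instance reacts to the random choices, and an instance that reacts freely can force the factor $d$ (see the proof of Theorem~\ref{thm.det}). We control the feedback by giving each cluster a randomly perturbed load budget.

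Section~\ref{sec.related} discusses related work, and Section~\ref{sec.models} defines the model and a lower bound on the makespan. Section~\ref{sec.core} presents the algorithm for unit tasks, and Section~\ref{sec.results} derives the results for general jobs. Section~\ref{sec.lower} proves the lower bounds, and Section~\ref{sec.conclusion} concludes.

\section{Related Work}\label{sec.related}

\subsection{Multi-Resource Scheduling}

Garey and Graham~\cite{GG} first analyzed list scheduling with several resources. For sequential jobs that each need one of $d$ processor types, list scheduling is $(d+1)$-competitive~\cite{Jaffe,HLS}. For monotonic moldable jobs, the offline ratios of~\cite{PSR} are $1.619d+2.545\sqrt d+1$ when $P^{\min}\ge7$, and $d+O(d^{2/3})$ when $P^{\min}\ge d^{2/3}$. For $d=1$, Jansen and Ohnesorge~\cite{JO} showed that the approximation threshold is $2$. Das and Sun~\cite{DS} studied rigid jobs on a graph that is revealed online. They gave an $O(d+\log n)$-competitive algorithm and a lower bound of $(d-1)/2$ for randomized algorithms. Garg et al.~\cite{GGKS} considered a known graph with unknown execution times, on identical machines and for other objectives.

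Polylogarithmic offline ratios are known for chains~\cite{LMR,SSW} and forests~\cite{KMPS}. For general DAGs, the case of single-type jobs and unit capacities is called Unique Machine Precedence Scheduling. Davies et al.~\cite{UMPS} conjectured that it is NP-hard to approximate within $n^{\epsilon}$ for some $\epsilon>0$. Guruswami, Ren and Tang~\cite{GRT} proved hardness within a power of $\log n$ for unit jobs, unless NP has quasi-polynomial algorithms. An efficient online algorithm is also an approximation algorithm, so Theorem~\ref{thm.main} is incompatible with that conjecture unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Some restriction on the jobs or the capacities is needed for a polylogarithmic ratio in polynomial time. With one unit-capacity resource per edge of a graph, independent jobs encode graph coloring, which is hard to approximate within $n^{1-\epsilon}$~\cite{Zuck}.

\subsection{Origins of the Techniques}

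Our lower bound on the makespan is the classical recursive computation of earliest starting times, or heads~\cite{CP,LC}. Random delays and the batching of jobs by length come from~\cite{LMR,SSW}, and the capping of allocations from~\cite{LTW,PSR}. Partitions of a DAG according to the sampled vertices that a vertex reaches are used in parallel reachability~\cite{Fineman,JLS}. Related clusterings appear in scheduling with communication delays~\cite{DKRTZ,Maiti}. Exponentially distributed head starts are used in~\cite{MPX}. Our load analysis counts colliding tuples, as in Feige's bandwidth algorithm~\cite{Feige}. The idea of absorbing a perturbation into a noisy threshold comes from the sparse vector technique of differential privacy~\cite{DNRRV}, which has also been used to protect the internal randomness of streaming algorithms~\cite{HKMMS}.

\section{Models}\label{sec.models}

\subsection{Scheduling Model}

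There are $d$ resource types, and type $i$ has $P^{(i)}$ units. The $n$ jobs form a DAG $G=(V,E)$. We write $j\prec k$, and call $j$ an \emph{ancestor} of $k$, if there is a nonempty path from $j$ to $k$. We let $\Desc[j]=\{k: j\preceq k\}$. A job is \emph{ready} once all its ancestors are complete. Job $j$ has an allocation $p_j=(p_j^{(1)},\dots,p_j^{(d)})$ and an execution time $t_j>0$ under that allocation. We write $\bp=(p_1,\dots,p_n)$.

\begin{assumption}[Integral Resources]
All capacities and allocations are integers, with $P^{(i)}\ge1$ and $0\le p_j^{(i)}\le P^{(i)}$.
\end{assumption}

\begin{assumption}[Known Graph, Unknown Jobs]
The scheduler knows $G$ and the capacities from the start. It learns $p_j$ and $t_j$ when $j$ becomes ready. The instance is fixed in advance and does not depend on the scheduler's random choices.
\end{assumption}

We consider two classes of jobs. A job is \emph{single-type} if $p_j$ has one nonzero entry. A job is \emph{monotonic} if the scheduler may replace $p_j$ by any integral $q_j\le p_j$ with the same support, and the execution time is then at most $t_j\cdot\max_{i:q_j^{(i)}>0}p_j^{(i)}/q_j^{(i)}$. This new time is revealed together with $t_j$. The condition is the non-superlinear speedup assumption of~\cite{PSR}.

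\subsection{Problem Statement}

A schedule is valid if jobs run only when they are ready and the running jobs never exceed any capacity. Jobs run without interruption unless we say that preemption is allowed. Let $T_{\opt}(\bp)$ be the optimal offline makespan under the allocations $\bp$, with preemption allowed. An online algorithm is \emph{$\rho$-competitive} if its expected makespan is at most $\rho\,T_{\opt}(\bp)$ on every instance. It is \emph{non-clairvoyant} if it learns an execution time only when the job completes.

We use the following Chernoff bound. If $Y$ is a sum of independent $[0,1]$-valued variables with $\mathbb E[Y]\le\mu$, then
\begin{equation}\label{eq.chernoff}
\Pr[Y\ge x]\le(e\mu/x)^x\ \text{ for } x\ge\mu,\qquad\text{and hence}\qquad \Pr[Y\ge x]\le2^{-x}\ \text{ for }x\ge6\mu .
\end{equation}

\subsection{Lower Bound on Optimal Makespan}

The \emph{area} of job $j$ on type $i$ is $a_j^{(i)}=p_j^{(i)}t_j/P^{(i)}$. The \emph{load} of a set $J$ is $\ld(J)=\max_i\sum_{j\in J}a_j^{(i)}$.

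\begin{definition}
A \emph{potential} is a function $\phi:V\to\mathbb R_{\ge0}$ such that, for every job $k$,
\begin{align}
\phi(k)&\ge\phi(j)+t_j&&\text{for every }j\prec k,\label{eq.p1}\\
\phi(k)&\ge\min_{j\in J}\phi(j)+\ld(J)&&\text{for every nonempty set $J$ of ancestors of }k.\label{eq.p2}
\end{align}
The \emph{heads} $\lambda(k)$ are defined in topological order, each as the least nonnegative value that satisfies these constraints. We let $L(\bp)=\max\big(\ld(V),\ \max_j(\lambda(j)+t_j)\big)$.
\end{definition}

To compute $\lambda(k)$, it suffices to check the sets $J=\{j\prec k:\lambda(j)\ge\lambda(u)\}$ for $u\prec k$. Thus $\lambda(k)$ can be computed in polynomial time from the data of the ancestors of $k$.

\begin{lemma}\label{lem.lb}
Every potential $\phi$ satisfies $\lambda\le\phi$. Moreover, $L(\bp)\le T_{\opt}(\bp)$.
\end{lemma}
\begin{proof}
The right-hand sides of \eqref{eq.p1} and \eqref{eq.p2} are monotone in $\phi$, so the first claim follows by induction in topological order. The starting times of any valid schedule form a potential, because all the work of $J$ is done between the first start in $J$ and the start of $k$. The makespan is also at least $\ld(V)$.
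\end{proof}

\section{An Online Algorithm for Unit Tasks}\label{sec.core}

In this section, the nodes of $G$ are \emph{tasks}, numbered in topological order. Task $v$ has length $t_v\in\{0,1\}$ and areas $a_v^{(i)}\in[0,t_v]$. Loads, heads and the bound $L$ are defined as above. The algorithm is given $G$, $d$, an upper bound $N$ on the number of tasks, and an integer $H\ge\max(1,L)$. It assigns the tasks to integer \emph{steps} and is allowed to exceed the capacities. We will bound both the number of steps and the load of each step. Let
\[
\gamma=\lceil\log_2(NHd)\rceil+50,\qquad b=200\gamma^2,\qquad \kappa=8\gamma,\qquad \Delta_\ell=\kappa b^\ell,\qquad \pi_h=2^{h-\gamma},
\]
and let $S$ be the integer with $b^{S-1}\le H<b^S$. Note that $1\le S\le\gamma$.

\subsection{Algorithm Description}

\paragraph{Clusters.} Clusters are the nodes of a tree whose root has level $S$ and whose leaves have level $0$. The children of a cluster $A$ of level $\ell+1$ have level $\ell$. They are all the tuples $(A,s,h,W)$, where the integer $s\ge0$ is the \emph{slab}, $h\in\{0,\dots,\gamma\}$ is the \emph{epoch}, and $W\subseteq V$ is the \emph{signature}. We order the children from left to right by increasing $s$, then increasing $h$, then decreasing $|W|$, with remaining ties broken in a fixed way. An \emph{address} is a path from the root to a leaf. Addresses inherit the left-to-right order.

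\paragraph{Random choices.} The following variables are all independent. Each is drawn when it is first needed.
\begin{itemize}
\item Each triple $(A,s,h)$ has a \emph{sample} $U(A,s,h)$, which contains each task independently with probability $\pi_h$.
\item Each cluster $C$ of level $\ell<S$ has two exponential variables $E_C,E'_C$ of mean $1$. They define its \emph{delay} and its \emph{budget}:
\[
\xi_C=\max\big(0,\ \Delta_\ell-\lfloor b^\ell E_C\rfloor\big),\qquad \beta_C=b^\ell\,(2+E'_C/\kappa).
\]
\end{itemize}
The root has no delay and an infinite budget.

A cluster is \emph{open} as long as the tasks executed in it have load less than its budget. After that it is \emph{closed}, and no further task is executed in it. When a cluster $C$ of level $\ell$ closes with executed set $J_C$, we record the set
\begin{equation}\label{eq.X}
X(C)=\big\{w\in V:\ \ld(\{u\in J_C:u\prec w\})\ge b^\ell\big\}.
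\end{equation}
These are tasks that are now known to lie beyond the slab of $C$.

\paragraph{Attempts.} Each task makes one or more \emph{attempts}. The first attempt of $v$ is created once all its immediate predecessors have been executed, and is \emph{generated by} their last attempts. A rejected attempt generates the next attempt of the same task. An attempt is \emph{in} every cluster on its address.

\medskip
\noindent\textbf{Algorithm 1.} Attempts are created and processed by three rules.
\begin{enumerate}
\item \emph{Address.} For a new attempt of $v$, start at the root. Given the cluster $A$ of level $\ell+1$, let $s=\lfloor\lambda(v)/b^\ell\rfloor$. Let $\mathcal R$ be the set of children of $A$ with slab $s$ that have so far rejected $v$ or an ancestor of $v$. Let $h$ be one more than the largest epoch in $\mathcal R$, or $0$ if $\mathcal R$ is empty. Define the \emph{candidate set}
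\[
K=\Desc[v]\setminus\textstyle\bigcup_{C\in\mathcal R}X(C),
\]
and continue with the child $(A,s,h,K\cap U(A,s,h))$.

\item \emph{Time.} For attempts $\alpha,\alpha'$, let $\mathrm{gap}(\alpha,\alpha')=0$ if their addresses agree. Otherwise let $\mathrm{gap}(\alpha,\alpha')=2\Delta_\ell$, where $\ell$ is the highest level at which they differ. Let $t(\alpha)$ be the length of the task if $\alpha$ was executed, and $0$ if it was rejected. The \emph{nominal time} of a new attempt $\alpha'$ is
\[
\nu(\alpha')=\max_{\alpha\text{ generates }\alpha'}\big(\nu(\alpha)+t(\alpha)+\mathrm{gap}(\alpha,\alpha')\big),
\]
or $0$ if there is no such $\alpha$. The \emph{step} of $\alpha'$ is $\nu(\alpha')$ plus the sum of the delays on its address.

\item \emph{Admission.} Process the attempts in lexicographic order of (step, task number). If all clusters on the address are open, execute the task at this step, in all of these clusters. Otherwise, the highest closed cluster on the address rejects the attempt.
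\end{enumerate}
The algorithm reads the length and areas of a task only when it executes that task.

\subsection{Properties of the Algorithm}

The first lemma holds for any samples, any positive budgets, and any integer delays $\xi_C\in[0,\Delta_\ell]$.

\begin{lemma}[Order]\label{lem.order}
\begin{enumerate}
\item[(a)] No cluster of epoch $\gamma$ rejects an attempt, so Rule~1 is well defined.
\item[(b)] If $\alpha$ generates $\alpha'$, the address of $\alpha'$ is equal to or to the right of that of $\alpha$. If both use a triple $(A,s,h)$, the signature of $\alpha'$ there is a subset of that of $\alpha$. If $C$ rejected $\alpha$, then $\alpha'$ is in a sibling of $C$ with the same slab and a larger epoch.
\item[(c)] If $\alpha$ generates $\alpha'$, then $\alpha'$ comes after $\alpha$ in the processing order, and at least $t(\alpha)$ steps later. In particular, the precedence constraints are respected.
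\item[(d)] Every task is executed. There are at most $(\gamma+1)NH$ attempts, and they use at most $2^{2\gamma}$ non-root clusters and at most $2^{2\gamma}$ samples.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $C$ has level $\ell$ and slab $s$, all tasks of $J_C$ have head at least $sb^\ell$. By \eqref{eq.p2}, every $w\in X(C)$ has $\lambda(w)\ge(s+1)b^\ell$. Hence, in Rule~1, $v\in K\subseteq\Desc[v]$. In epoch $\gamma$ the sample is $V$, so the signature is $K$, which determines $v$ as its unique minimal element. Such a cluster serves only one task and is open until that task is executed.

(b) Let $\alpha$ and $\alpha'$ belong to tasks $u\preceq v$, and suppose that both are in $A$. Since $\lambda(u)\le\lambda(v)$, the slab does not decrease. If the slabs are equal, the set $\mathcal R$ can only grow, so the epoch does not decrease and $K$ can only shrink. If the epochs are also equal, the signature can only shrink. A rejection by $C$ does not affect the choices above $C$, and it raises the epoch at the level of $C$.

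(c) If the addresses first differ at level $\ell$, the step increases by at least $t(\alpha)+2\Delta_\ell-\sum_{\ell'\le\ell}\Delta_{\ell'}>t(\alpha)$. If they agree, the step increases by at least $t(\alpha)$. In that case $\alpha$ was executed, by (b), so $\alpha'$ has a larger task number.

(d) By (b), the vector of epochs of a task, read from the top level down, increases lexicographically with each rejection. So a task makes at most $(\gamma+1)^S\le(\gamma+1)b^{S-1}\le(\gamma+1)H$ attempts. Each attempt uses $S\le\gamma$ clusters and samples, and $\gamma(\gamma+1)NH\le2^{2\gamma}$.
\end{proof}

For a non-leaf cluster $A$, the \emph{$A$-relaxed run} is the run with the same random choices, except that $A$ and all clusters above it have infinite budget. It coincides with the real run for as long as those clusters are open in the real run. The next lemma shows that their budgets are the only source of the feedback that we need to control.

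\begin{lemma}[Locality]\label{lem.local}
In the $A$-relaxed run:
\begin{enumerate}
\item[(a)] Changing the delay of a child $C$ of $A$ within its range changes no address, nominal time or outcome of any attempt.
\item[(b)] Changing the sample $U(A,s,h)$ changes no attempt that lies to the left of all the clusters $(A,s,h,\cdot)$, nor the outcome of such an attempt.
\end{enumerate}
\end{lemma}
\begin{proof}
Call the highest cluster of finite budget on an address its \emph{block}. Distinct blocks have no address in common, and every child of $A$ is a block. The outcome of an attempt, and the set $X(\cdot)$ of a cluster that rejects it, depend only on the earlier attempts in the same block.

(a) List the attempts of the original run, with their outcomes, in the processing order given by the new delay. By Lemma~\ref{lem.order}(c), each attempt still comes after those that generate it. Given the earlier outcomes and the sets $X(\cdot)$, addresses and nominal times do not depend on delays. All attempts in a block move by the same amount, which is zero unless the block is $C$. Their relative order is therefore unchanged. By induction along the list, the new run processes exactly these attempts, with the same outcomes.

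(b) Call the attempts in question \emph{left attempts}. By Lemma~\ref{lem.order}(b), they are generated only by left attempts. A block that contains a left attempt contains only left attempts. Rule~1 consults $U(A,s,h)$ only when the new attempt is already known to be in a cluster $(A,s,h,\cdot)$. Hence the left attempts are created and processed without reference to that sample or to any other attempt.
\end{proof}

An attempt in a child of $A$ is \emph{timely} for $A$ if $A$ and all clusters above it are open when the attempt is processed.

\begin{lemma}[Signature Bound]\label{lem.sig}
With probability at least $1-2^{-\gamma}$, every cluster $(A,s,h,W)$ that contains an attempt timely for $A$ satisfies $|W|\le96\gamma$.
\end{lemma}
\begin{proof}
Fix a triple $(A,s,h)$ and write $U=U(A,s,h)$. For a task $v$, let $\hat K(v)$ be $\Desc[v]$ minus the sets $X(C)$ of all clusters $C=(A,s,h',W')$ with $h'<h$ that reject $v$ or an ancestor of $v$ in the $A$-relaxed run. By Lemma~\ref{lem.local}(b), the sets $\hat K(v)$ do not depend on $U$.

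Suppose that $v$ has a timely attempt with this triple. The same attempt occurs in the relaxed run, and later attempts of $v$ lie further to the right. All the rejections in the definition of $\hat K(v)$ therefore precede this attempt, and its candidate set is exactly $\hat K(v)$.

Call the triple \emph{bad} if the real run consults $U$ and there are tasks $u,v$ for which one of the following holds:
\begin{enumerate}
\item[(i)] $|\hat K(v)|\le16\gamma/\pi_h$ and $|\hat K(v)\cap U|>96\gamma$;
\item[(ii)] the set $\hat K(v)\setminus\Desc[u]$ has more than $4\gamma/\pi_h$ elements and is disjoint from $U$.
\end{enumerate}
Whether $U$ is ever consulted does not depend on its value. Conditioned on all other random choices, (i) or (ii) occurs with probability at most $N2^{-96\gamma}+N^2e^{-4\gamma}\le2^{-3\gamma}$. By Lemma~\ref{lem.order}(d), the expected number of bad triples is at most $2^{-\gamma}$.

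Assume that no triple is bad. Consider a timely attempt of $v$ with triple $(A,s,h)$ and candidate set $K$. By (i), it suffices to show that $|K|\le16\gamma/\pi_h$. For $h=0$ this holds because $N\le2^\gamma$.

For $h\ge1$, some cluster $C=(A,s,h-1,W')$ rejected an attempt of a task $v'\preceq v$. That attempt was timely for $A$, since $C$ was its highest closed cluster. Let $K'$ be its candidate set. Then $K\subseteq K'\setminus X(C)$. Every $u\in J_C$ was executed with signature $W'$, so
\[
K'\cap U(A,s,h-1)=W'\subseteq\Desc[u].
\]
By (ii), $|K'\setminus\Desc[u]|\le4\gamma/\pi_{h-1}$ for every $u\in J_C$.

Since $C$ is closed, some type $i$ has $\sum_{u\in J_C}a_u^{(i)}\ge2b^\ell$, where $\ell$ is the level of $C$. Draw $u\in J_C$ with probability proportional to $a_u^{(i)}$, and let $w\in K'\setminus X(C)$. By \eqref{eq.X}, $\Pr[u\prec w]<1/2$. Also $w\notin J_C$, because $w\succeq v'$ and $v'$ was still unexecuted when $C$ closed. Hence $\Pr[w\notin\Desc[u]]\ge1/2$, and
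\[
|K|\le|K'\setminus X(C)|\le2\,\mathbb E\,|K'\setminus\Desc[u]|\le8\gamma/\pi_{h-1}=16\gamma/\pi_h.\qedhere
\]
\end{proof}

\begin{lemma}[Length Bound]\label{lem.length}
Under the conclusion of Lemma~\ref{lem.sig}, all tasks complete by step $D=4000\gamma^4H$.
\end{lemma}
\begin{proof}
Take an executed attempt and repeatedly go back to a generating attempt that attains the maximum in Rule~2. This gives a sequence of attempts whose addresses move weakly to the right. Let $n_\ell$ be the number of clusters of level $\ell$ that it visits.

For $\ell<S$, the pair $(A,s)$ used at level $\ell$ changes only when $A$ changes or the slab increases. So the sequence uses at most $n_{\ell+1}+H/b^\ell$ such pairs, each with at most $\gamma+1$ epochs.

Consider the attempts of the sequence that use one triple $(A,s,h)$. If the first of them is not timely for $A$, it is rejected at or above $A$, and the sequence leaves $A$ at once. Otherwise its signature has at most $96\gamma$ elements, and the later signatures form a decreasing chain of subsets of it. In both cases the triple contributes at most $96\gamma+1$ clusters. As $(\gamma+1)(96\gamma+1)\le b/2$, we get
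\[
n_\ell\le\tfrac b2\,\big(n_{\ell+1}+H/b^\ell\big).
\]
Since $n_S=1\le H/b^{S-1}$, induction gives $n_\ell\le H/b^{\ell-1}$ for all $\ell$.

The tasks executed along the sequence form a path, so their lengths sum to at most $H$. At most $n_\ell-1$ gaps equal $2\Delta_\ell$, and the final delays sum to at most $\sum_{\ell<S}\Delta_\ell$. The completion time is therefore at most $H+\sum_{\ell<S}2\Delta_\ell n_\ell\le H+2S\kappa bH\le D$.
\end{proof}

The next lemma handles the feedback. We cannot condition on the clusters and then treat the delays as independent, because the clusters depend on the delays. Instead, we take a set of tasks executed at the same step and move one of them to an earlier step, while keeping the others in place.

\begin{lemma}[Load Bound]\label{lem.load}
With probability at least $1-2\cdot2^{-\gamma}$, the tasks executed at each step $\tau<D$ have load at most $B=2\cdot10^5\gamma^5$.
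\end{lemma}
\begin{proof}
Fix a type $i$ and a step $\tau$, and write $a_v=a_v^{(i)}$. Say that $v$ is \emph{$x$-active} if it is executed at step $\tau$ and every non-root cluster $C$ on its address has $E_C,E'_C\le x$. Let
\[
M_k(x)=\sum_{v_1<\dots<v_k}a_{v_1}\cdots a_{v_k}\Pr[v_1,\dots,v_k\text{ are $x$-active}],\qquad M_0(x)=1.
\]
We will prove that, for $k\ge0$ and $x\le\kappa-1$,
\begin{equation}\label{eq.rec}
M_{k+1}(x)\le30\,bS(k+1)\,M_k(x+1).
\end{equation}
We use the following fact, which holds in real and in relaxed runs. If a cluster $C$ of level $\ell$ keeps its budget $\beta_C$ and has $E'_C\le\kappa$, then the tasks executed in it have load less than $\beta_C+1\le4b^\ell$. The root obeys the same bound, since $\ld(V)\le H<b^S$.

Fix tasks $v_1<\dots<v_k$ and an address for each. Let $\mathcal E_x$ be the event that they are $x$-active with these addresses. Let $\mathcal T$ consist of the root and all clusters on these addresses, so that $|\mathcal T|\le(k+1)S$. For $A\in\mathcal T$ and a task $v$ numbered after all of $v_1,\dots,v_k$, let $\mathcal F_{A,v}$ be the event that $\mathcal E_x$ holds, $v$ is $x$-active, and $A$ is the lowest cluster of $\mathcal T$ on the address of $v$. It suffices to show that
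\begin{equation}\label{eq.one}
\sum_va_v\Pr[\mathcal F_{A,v}]\le30\,b\Pr[\mathcal E_{x+1}].
\end{equation}
Summing \eqref{eq.one} over $A$, over the addresses, and over $v_1,\dots,v_k$ with weights $a_{v_1}\cdots a_{v_k}$ then gives \eqref{eq.rec}.

If $A$ is a leaf, the left side of \eqref{eq.one} is at most $4\Pr[\mathcal E_x]$, and we are done. So let $A$ have level $\ell+1$. For a child $C\notin\mathcal T$ of $A$, let $\mathcal F_{A,C,v}$ be the part of $\mathcal F_{A,v}$ in which $v$ is executed in $C$. For $\delta\in\{1,\dots,b^\ell\}$, define a translation $\Phi$ of the random choices:
\begin{itemize}
\item add $\delta/b^\ell$ to $E_C$;
\item for each non-root cluster $A'$ equal to or above $A$, of level $\ell'$, add $4\kappa b^{\ell-\ell'}$ to $E'_{A'}$.
\end{itemize}
Each increment is at most $1$, and their sum is at most $1+4\kappa/(b-1)\le2$. Since the translated variables have density $e^{-y}$ on $[0,\infty)$,
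\begin{equation}\label{eq.density}
\Pr[\Phi(\mathcal F_{A,C,v})]\ge e^{-2}\Pr[\mathcal F_{A,C,v}].
\end{equation}
The translation raises each budget $\beta_{A'}$ by $4b^\ell$. On $\mathcal F_{A,C,v}$ we have $E_C\le\kappa-1$, so it also lowers $\xi_C$ by exactly $\delta$.

Let $\omega\in\mathcal F_{A,C,v}$. We pass from the real run at $\omega$ to the real run at $\Phi(\omega)$ in three stages.
\begin{enumerate}
\item In the real run at $\omega$, task $v$ is executed at position $(\tau,v)$ of the processing order. So $A$ and all clusters above it are open until then, and the $A$-relaxed run at $\omega$ is identical up to and including that position.
\item By Lemma~\ref{lem.local}(a), the $A$-relaxed run at $\Phi(\omega)$ has the same attempts and outcomes as the $A$-relaxed run at $\omega$, with those in $C$ occurring $\delta$ steps earlier. Thus the only additional tasks executed before position $(\tau,v)$ are in $C$, and they have load less than $4b^\ell$.
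\item Before position $(\tau,v)$, the load in each $A'$ therefore stays below its raised budget. So the real run at $\Phi(\omega)$ agrees with the relaxed run before that position.
\end{enumerate}
The tasks $v_1,\dots,v_k$ are executed outside $C$ and before position $(\tau,v)$. They keep their steps and addresses, while $v$ moves to step $\tau-\delta$. Hence
\[
\Phi(\mathcal F_{A,C,v})\subseteq\mathcal E_{x+1}\cap\{v\text{ is executed in $C$ at step }\tau-\delta\}.
\]
For fixed $v$, the events on the right are disjoint for distinct pairs $(C,\delta)$. Summing \eqref{eq.density} over these pairs gives
\[
b^\ell\Pr[\mathcal F_{A,v}]\le e^2\Pr[\mathcal E_{x+1}\text{ and $v$ is executed in }A].
\]
Multiply by $a_v$ and sum over $v$. On $\mathcal E_{x+1}$, the tasks executed in $A$ have load at most $4b^{\ell+1}$. As $4e^2<30$, this proves \eqref{eq.one}, and hence \eqref{eq.rec}.

Now let $m=4\gamma=\kappa/2$. Iterating \eqref{eq.rec} gives $M_m(4\gamma)\le m!\,(30bS)^m$. Let $Y$ be the sum of $a_v$ over the $4\gamma$-active tasks. Since $a_v\le1$, if $Y>B$ then the sum of $a_{v_1}\cdots a_{v_m}$ over increasing $m$-tuples of these tasks is at least $(B-m)^m/m!$. By Markov's inequality,
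\[
\Pr[Y>B]\le\Big(\frac{30\,bSm^2}{B-m}\Big)^m\le2^{-4\gamma}.
\]
The union over the $dD\le2^{3\gamma}$ pairs $(i,\t)$ of a type and a step has probability at most $2^{-\gamma}$. Finally, the variables $E_C,E'_C$ are drawn on first use, for at most $2^{2\gamma}$ clusters. One of them exceeds $4\gamma$ with probability at most $2\cdot2^{2\gamma}e^{-4\gamma}\le2^{-\gamma}$. Otherwise, every task executed at step $\tau$ is $4\gamma$-active.
\end{proof}

\section{Results for General Jobs}\label{sec.results}

\subsection{Adjusting Resource Allocations}

To remove the overload of Algorithm~1, we will split sets of independent jobs into \emph{rounds} that respect the capacities. If all jobs are single-type, we keep their allocations. For monotonic jobs, we let $q=\min(P^{\min},\lceil\Gamma\rceil)$ and cap every allocation of type $i$ at
\[
c_i=\max\big(1,\lfloor P^{(i)}/(q+1)\rfloor\big)
\]
as soon as the job is revealed. Since $P^{(i)}/c_i\le2(q+1)$, all times and areas grow by a factor of at most $2(q+1)=O(\Gamma)$, and so does $L(\bp)$. The \emph{demand} of a set $J$ is $\max_i\sum_{j\in J}p_j^{(i)}/P^{(i)}$.

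\begin{lemma}[Packing]\label{lem.pack}
A set of jobs of demand at most $Y\ge1$ can be split into at most $R$ rounds in expected polynomial time. Here $R=2Y+1$ for single-type jobs, and $R=\lceil eY(2edY)^{1/q}\rceil$ for capped jobs.
\end{lemma}
\begin{proof}
For single-type jobs, apply First Fit to each type separately. For capped jobs, assign each job to a uniformly random round, and measure type $i$ in multiples of $c_i$. A round exceeds the capacity only if its usage reaches $z=(P^{(i)}+1)/c_i\ge q+1$, and the expected usage is at most $Yz/R$. By \eqref{eq.chernoff}, some capacity is exceeded in some round with probability at most $Rd(eY/R)^{q+1}=edY(eY/R)^q\le1/2$. Repeat until there is no violation.
\end{proof}

\subsection{Competitive Ratios}

\begin{theorem}\label{thm.main}
For any known precedence graph, there is a randomized online non-preemptive algorithm, running in expected polynomial time, whose expected makespan is at most $\rho\,L(\bp)\le\rho\,T_{\opt}(\bp)$, where
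\[
\rho=\begin{cases}O(\Gamma^{10})&\text{if all jobs are single-type},\\[2pt]
O\big((d\Gamma^5)^{1/P^{\min}}\,\Gamma^{11}\big)&\text{if all jobs are monotonic}.\end{cases}
\]
If preemption is allowed, the same bounds are achieved by a non-clairvoyant list scheduler with dynamic priorities.
\end{theorem}
\begin{proof}
Cap the allocations if needed, and let $L$ be the resulting bound. The algorithm works in phases, each with a guess $g$ for $L$. A phase deals only with the jobs that are unfinished when it starts. The restriction of a potential is a potential, so these jobs still have bound at most $L$. Within a phase, we measure time in units of $g/n$.

\emph{From jobs to tasks.} Replace each job by a chain of $4n$ tasks. For each edge $j\to k$, join the last task of $j$ to the first task of $k$. This graph is known in advance. If $t_j\le n$, let $\hat t_j<2n$ be the least power of two that is at least $\max(1,t_j)$. The first $m_j=2\hat t_j\le4t_j+2$ tasks of $j$ have length $1$ and areas $p_j^{(i)}/P^{(i)}$. The remaining tasks have length $0$.

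We claim that if $g\ge L$, the task instance has bound at most $28n$. Let $\lambda$ denote the heads of the jobs, let $\eta(j)\in\{0,\dots,n-1\}$ be a topological numbering, and put $\psi=6(\lambda+\eta)\le12n$. For $j\prec k$ we have $\psi(k)-\psi(j)\ge m_j$. For a nonempty set $J$ of ancestors of $k$, the tasks of $J$ have load at most
\[
4\ld(J)+2|J|\le6\max(\ld(J),|J|)\le\psi(k)-\min_{j\in J}\psi(j).
\]
Give the task of $k$ that follows $r$ other tasks of $k$ the value $2\psi(k)+\min(r,m_k)$. These values satisfy \eqref{eq.p1}, and they satisfy \eqref{eq.p2} for sets within the chain of $k$.

Now take a set of ancestor tasks that meets other chains, and let $j$ minimize $\psi$ among the jobs of those chains. The least value in the set is at most $2\psi(j)+m_j\le\psi(j)+\psi(k)$. Its load is at most $\psi(k)-\psi(j)+\min(r,m_k)$. So \eqref{eq.p2} holds for this set too, and the values form a potential. Value plus length never exceeds $28n$, and the total load is at most $6n$. The claim follows from Lemma~\ref{lem.lb}.

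\emph{Running a phase.} Simulate Algorithm~1 with $N=4n^2$ and $H=28n$, so that $\gamma=O(\Gamma)$. Each job $j$ independently draws a uniform $\theta_j\in\{1,\dots,\hat t_j\}$. When its $\theta_j$-th task is executed, say at step $\tau$, the job joins the \emph{batch} $(\hat t_j,x)$, where $x$ is the least multiple of $\hat t_j$ greater than $\tau$. Before simulating step $x$, run all batches $(\cdot,x)$ to completion, one after another, in the rounds given by Lemma~\ref{lem.pack}. Abort the phase if the simulation reaches a job with $t_j>n$, if a batch has demand above $6B$, or if the simulation passes step $D$.

The last unit task of $j$ is executed at a step that is at least $\tau+\hat t_j\ge x$. So $j$ is complete before the simulation finishes its chain. Every job is therefore ready, and its data are known, before its first task is executed. The schedule is valid and online.

For each power of two $y<2n$, there are at most $D/y$ batches $(y,\cdot)$. Each takes time at most $Ry$, where $R$ is given by Lemma~\ref{lem.pack} for $Y=6B$. A phase thus lasts $O(RD\log2n)$ units, which is $O(R\Gamma^5)\,g$ in real time.

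Suppose that $g\ge L$. By Lemmas~\ref{lem.sig}--\ref{lem.load}, with probability at least $1-3\cdot2^{-\gamma}$ the full simulation ends by step $D$ and has load at most $B$ at every step. The simulation does not depend on the $\theta_j$. Given such a simulation, a job with $\hat t_j=y$ joins batch $(y,x)$ with probability at most $1/y$ times the number of its unit tasks executed in the steps $[x-y,x)$. The expected demand of the batch on each type is therefore at most $B$. By \eqref{eq.chernoff}, some batch has demand above $6B$ with probability at most $2Dd\,2^{-6B}$. So the phase finishes all jobs with probability at least $3/4$, whatever happened in earlier phases.

\emph{Choosing the guesses.} First run one initially ready job alone. Its execution time is at most $L$ and serves as the first guess. Double the guess after each aborted phase. The guesses below $L$ sum to at most $2L$. From then on, the guess doubles while the probability of continuing falls by a factor of at least $4$. The expected makespan is thus $O(R\Gamma^5)L$. For single-type jobs, $R=O(\Gamma^5)$. For monotonic jobs, $R=O((d\Gamma^5)^{1/P^{\min}}\Gamma^5)$ and $L=O(\Gamma)L(\bp)$. The running time follows from Lemma~\ref{lem.order}(d).

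\emph{Preemption.} Now take $m_j=\lceil t_j\rceil$, which still satisfies $m_j\le4t_j+2$. After simulating a step, split the jobs that had a unit task in it into rounds, and run each round for one time unit. A task has length $1$ exactly if its job is unfinished when the task is executed, so no execution time is needed in advance. Abort if a job is unfinished after $n$ unit tasks, if a step has load above $B$, or if step $D$ is passed. The analysis above applies, with residual execution times in later phases.

To obtain a list scheduler, use this schedule as a reference. Give top priority to the unfinished jobs that the reference is running, and fill the remaining resources greedily with other ready jobs. By induction, every job has progressed at least as far as in the reference. The top-priority jobs are therefore ready, the information that the reference needs arrives in time, and the makespan is no larger.
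\end{proof}

\subsection{Results for Moldable Jobs}

A moldable job comes with an explicit list of allocations $p$ and their execution times $t_j(p)$. Let $a_j^{(i)}(p)$ be the corresponding areas, and let $T_{\opt}=\min_{\bp}T_{\opt}(\bp)$. In this subsection, all job data are known offline. We follow the two-phase approach of~\cite{PSR}, but the first phase now aims at a small value of our bound $L(\bp)$.

\begin{lemma}\label{lem.alloc}
An allocation $\bp$ with $L(\bp)=O(\Gamma^3)\,T_{\opt}$ can be found in expected polynomial time.
\end{lemma}
\begin{proof}
Write $[u,w)=\{j:u\preceq j\prec w\}$. Consider the linear program with variables $Z,\sigma_j,x_{j,p}\ge0$, where $\sum_px_{j,p}=1$ for each $j$. Put $\bar t_j=\sum_px_{j,p}t_j(p)$ and $\bar a_j^{(i)}=\sum_px_{j,p}a_j^{(i)}(p)$. We minimize $Z$ subject to
\[
\sigma_j+\bar t_j\le Z,\qquad\sum_j\bar a_j^{(i)}\le Z,\qquad\sigma_w-\sigma_u\ge\bar t_u,\qquad\sigma_w-\sigma_u\ge\sum_{j\in[u,w)}\bar a_j^{(i)},
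\]
for all $i$, $j$ and $u\prec w$. An optimal schedule gives a feasible solution, so the optimum satisfies $Z\le T_{\opt}$.

Draw each $p_j$ independently from $x_{j,\cdot}$, conditioned on $t_j(p_j)\le2\bar t_j$. The conditioning at most doubles any probability. For $u\prec w$, each area in $[u,w)$ is at most $2(\sigma_w-\sigma_u)$, and so is the expected total area of $[u,w)$ on each type. The same holds for $V$ with the bound $2Z$. Let $c=12\Gamma$. By \eqref{eq.chernoff}, with probability at least $1/2$,
\[
\ld(V)\le cZ\qquad\text{and}\qquad\ld([u,w))\le c\,(\sigma_w-\sigma_u)\quad\text{for all }u\prec w.
\]
Repeat the drawing until this holds.

It remains to construct a potential. For each scale $r=Z/2^\ell$ with $0\le\ell\le\lceil\log_2n\rceil$, let
\[
\phi_r(w)=r\ln\sum_{u\preceq w}e^{\sigma_u/r}\in[\sigma_w,\ \sigma_w+r\ln n].
\]
With $\eta$ a topological numbering as before, let $\phi=\sigma+\eta Z/n+\sum_r\phi_r$. Every summand is nondecreasing along $\prec$, and $\phi=O(\Gamma)Z$.

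Let $J$ be a nonempty set of ancestors of $w$, and let $g=\phi(w)-\min_J\phi\ge Z/n$. If $g\ge Z$, then $\ld(J)\le cg$. Otherwise, choose a scale $r\in[g,2g]$, and draw $u\preceq w$ with probability proportional to $e^{\sigma_u/r}$. For each $j\in J$,
\[
\Pr[u\preceq j]=e^{(\phi_r(j)-\phi_r(w))/r}\ge1/e,\qquad\text{while}\qquad\Pr[\sigma_w-\sigma_u>r\ln(10n)]\le1/10.
\]
So with probability at least $1/4$, the set $[u,w)$ contains $j$ and has load at most $cr\ln(10n)$. Averaging gives $\ld(J)\le8c\ln(10n)\,g$. Moreover, $\phi(w)-\phi(j)\ge t_j(p_j)/2$ for $j\prec w$. Hence $8c\ln(10n)\,\phi$ is a potential, and Lemma~\ref{lem.lb} completes the proof.
\end{proof}

Combining Lemma~\ref{lem.alloc} with Theorem~\ref{thm.main} gives the following result.

\begin{theorem}\label{thm.moldable}
For moldable jobs known offline and any precedence graph, a randomized algorithm running in expected polynomial time finds a non-preemptive schedule of expected makespan $O((d\Gamma^5)^{1/P^{\min}}\Gamma^{14})\,T_{\opt}$ if the jobs are monotonic. If every listed allocation is single-type, the bound is $O(\Gamma^{13})\,T_{\opt}$.
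\end{theorem}

Under the condition $P^{\min}\ge7$ of~\cite{PSR}, this ratio is $d^{1/7}\Gamma^{O(1)}$. Under their condition $P^{\min}\ge d^{2/3}$, it is $\Gamma^{O(1)}$.

\section{Lower Bounds}\label{sec.lower}

In this section, all capacities equal an arbitrary integer $P\ge1$, and every job uses one unit of one type. The jobs are thus both single-type and monotonic. We first show that the graph does not help a deterministic online scheduler.

\begin{theorem}\label{thm.det}
For any $d$, $P$ and $\epsilon\in(0,1)$, no deterministic online algorithm is better than $(1-\epsilon)d$-competitive. This holds even with preemption, for unit jobs on known disjoint chains whose total size is polynomial in $d$, $P$ and $1/\epsilon$.
\end{theorem}
\begin{proof}
Let $r=\lceil3/\epsilon\rceil$ and $g=rd$. Take $c$ chains of $g$ unit jobs each. Number the jobs in the order in which they become ready under the algorithm. Give type $1$ to the first $rc$ jobs, type $2$ to the next $rc$, and so on. Since the algorithm is deterministic, this defines a fixed instance.

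At most $c$ jobs are ready and unfinished at any time. So at least $(r-1)c$ jobs of type $i$ complete before the first job of type $i+1$ becomes ready. The makespan is therefore at least $d(r-1)c/P$.

Offline, assign the chains to $g$ groups at random. By Hoeffding's inequality, some assignment gives each group at most $c/d+g\sqrt{c\ln(2gd)}$ jobs of each type. In stage $a+i-1$, run the type-$i$ jobs of group $a$ greedily. This is valid because types never decrease along a chain. A stage lasts at most
\[
\frac{c/d+g\sqrt{c\ln(2gd)}}{P}+g\le\Big(1+\frac1r\Big)\frac{c}{dP}
\]
if $c$ is a large enough polynomial in $d$, $P$ and $r$. There are fewer than $(r+1)d$ stages, so the ratio is at least $d(1-1/r)/(1+1/r)^2\ge(1-\epsilon)d$.
\end{proof}

The next theorem shows that a dependence on $n$ cannot be avoided. It places the known construction for an unknown graph~\cite{HLS,DS} inside a complete tree.

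\begin{theorem}\label{thm.rand}
For $2\le k\le d$, no randomized online algorithm is better than $k/6$-competitive on a known tree with at most $2(kP)^k$ jobs, even with preemption. For $P=1$, this gives a lower bound of $\Omega(\min(d,\log n/\log\log n))$.
\end{theorem}
\begin{proof}
Take the complete $kP$-ary out-tree of depth $k$, and a uniformly random path $u_0,\dots,u_k$ from the root to a leaf. For $1\le i\le k$, the children of $u_{i-1}$ are unit jobs of type $i$. All other jobs are identical and have total length at most $1$. Running the path first, then the other unit jobs, and then the rest takes time at most $2k+1$.

Until $u_i$ completes, the algorithm cannot distinguish it from its unfinished siblings. The $a$-th of these $kP$ jobs to complete does so at least $a/P$ after $u_{i-1}$. So the expected time between the completions of $u_{i-1}$ and $u_i$ is at least $k/2$. The expected makespan is at least $k^2/2$, and hence some fixed path gives a ratio of at least $k^2/(4k+2)\ge k/6$.
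\end{proof}

Finally, the non-preemptive algorithm of Theorem~\ref{thm.main} sometimes leaves resources idle on purpose. This is necessary even offline. Recall that a list schedule never lets a ready job wait if it fits in the available resources.

\begin{theorem}\label{thm.greedy}
For any $d\ge2$, $P$ and $\epsilon\in(0,1)$, there is a forest of $(P+2)d$ jobs with given allocations on which every non-preemptive list schedule, under any priorities, is at least $(1-\epsilon)d$ times as long as the best non-preemptive schedule.
\end{theorem}
\begin{proof}
For each $i$, create $P$ long jobs of length $1$ and type $i$, and two short jobs $y_i\to z_i$ of length $\epsilon/(2d)$. Job $z_i$ has type $i$, and $y_i$ has any other type. For $i>1$, job $z_{i-1}$ precedes $y_i$ and the long jobs of type $i$. Running all short jobs first gives a makespan of $1+\epsilon$.

In a list schedule, the long jobs of type $i$ start together with $y_i$ and fill that type. So $z_i$ must wait until they complete. This happens for each $i$ in turn, and the makespan is at least $d$.
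\end{proof}

\section{Conclusion}\label{sec.conclusion}

We have shown that knowing the precedence graph allows a randomized scheduler to replace the factor $d$ by a polylogarithmic one, without knowing anything about future jobs. This holds for single-type jobs, and for monotonic jobs on capacities of at least logarithmic size. Table~\ref{tab.summary} summarizes the resulting picture.

Two questions remain. First, there is a wide gap between the exponent $10$ of Theorem~\ref{thm.main} and the nearly logarithmic bound of Theorem~\ref{thm.rand}. Second, our online results take the allocations as given, and Theorem~\ref{thm.moldable} chooses them offline. It would be useful to know for which speedup models that choice can also be made online.

\begin{table}[h]
\centering
\caption{Best competitive ratios for single-type jobs on unit capacities, with $d\le n$. The linear lower bounds hold once $n$ is a large enough polynomial in $d$.}\label{tab.summary}
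\smallskip
\begin{tabular}{|l|c|c|}
\hline
&Deterministic&Randomized\\
\hline
Unknown graph&$\Theta(d)$&$\Theta(d)$ \cite{HLS,DS}\\
\hline
Known graph&$\Theta(d)$ (Theorem~\ref{thm.det})&
\begin{tabular}{c}$O(\min(d,\log^{10}n))$ (Theorem~\ref{thm.main} and \cite{Jaffe})\\
$\Omega(\min(d,\log n/\log\log n))$ (Theorem~\ref{thm.rand})\end{tabular}\\
\hline
\end{tabular}
\end{table}

\end{document}
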